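# The Price of Depth in Decision Making with Funnel Structure: Minimax Regret for Arbitrary Models via Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much the intermediate signals of a funnel are worth. A user passes through $J$ layers, the learner sees where the user drops out, and only the last layer pays. Each layer is modelled by its own arbitrary function class. For every profile of conversion rates and class sizes, we find the minimax regret of the resulting contextual bandit, up to logarithmic factors and for long horizons.

Suppose that each class has $e^d$ elements and each layer loses at most a $1/J$ fraction of its users. With $A$ actions and $T$ rounds, the minimax regret is $\tilde\Theta(J^{1/4}\sqrt{AdT})$, against $\tilde\Theta(J^{1/2}\sqrt{AdT})$ when only the final reward is seen. The optimal algorithm trains every layer on its own label and on the final label together. Its squared prediction error is $O(\sqrt J\,d/n)$, while every product of separately trained layers has worst-case error $\tilde\Omega(Jd/n)$. Multi-task learning thus gives a polynomial gain with no similarity assumption on the tasks. The fourth-root rate extends to multi-stage processes with arbitrary states.

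## 1 Introduction

An email must be opened before it is clicked, and clicked before it leads to a purchase. Likewise, a student must finish each unit of a course to complete it. Xu, Meisami and Tewari (2020) formalized such problems as contextual bandits with *funnel structure*, with the aim of using frequent early signals to learn a rare final one. Their regret bound is for generalized linear layers. It depends on eigenvalues of the context covariance, and its multi-task gain requires a known similarity between the parameters of different layers.

Two questions remain open after their work. How much can intermediate signals lower the regret? Is there any reason to train the layers jointly when nothing relates them? We answer both for arbitrary model classes.

**Funnel structure in conversion modelling.** Entire-space models (Ma et al., 2018; Wen et al., 2019) write the purchase probability as a product of layer models and train on intermediate and final labels together. They are motivated by selection bias and data sparsity. We exhibit a different benefit, which is present even when all models are well specified. Separately trained layers can all be biased in the same direction, and the final label corrects this common bias.

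**Multi-task learning.** Gains from multi-task learning are usually derived from shared parameters or representations. Here the tasks share only the quantity to be predicted. The nearest statistical problem is the estimation of sums under sparsity (Collier, Comminges and Tsybakov, 2017; Collier and Dalalyan, 2017). Our lower bound uses the classical fact that a weak signal on $\sqrt m$ out of $m$ coordinates is undetectable (Ingster, 1997; Baraud, 2002). Our update has the Prod form of Cesa-Bianchi, Mansour and Stoltz (2007) and Gaillard, Stoltz and van Erven (2014). The new ingredient is the coupling between layers.

**Contextual bandits.** A funnel has the feedback of a conjunctive cascading bandit (Kveton et al., 2015). When all positions of a cascade share one linear parameter, the leading term of the regret need not grow polynomially with its length (Vial et al., 2022; Liu et al., 2023). For general classes, the bounds we know scale with the square root of the log-size of the *joint* class. This holds for contextual bandits (Foster and Rakhlin, 2020; Foster and Krishnamurthy, 2021), semi-bandits (Qin and Zhang, 2026) and contextual MDPs (Levy et al., 2026). That log-size is $Jd$ here, so these approaches pay at least $\sqrt J$. In reinforcement learning, Jia, Rakhlin and Xie (2025) compare step-level and outcome supervision up to polynomial factors in the horizon. For funnels we identify the exponent of the gap.

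**Our contributions.**

1. We give a multi-task algorithm that beats every product of separately trained layers by a factor $\tilde\Omega(\sqrt J)$ in worst-case squared error (Theorems 1 and 2). It extends to general multi-stage processes (Theorem 3).
2. We determine the minimax regret for every profile of conversion rates and class sizes (Theorem 4). This is the main result.
3. We determine the minimax regret without intermediate signals (Theorem 5), and with a parameter shared across layers (Theorem 6).

## 2 Formulation

This section defines the model and the quantity that governs its regret. Logarithms are natural, and $c,C$ denote positive absolute constants.

**Contextual bandit with funnel structure.** In round $t$ the learner sees a context $x_t$, which may depend on the past, and chooses $a_t\in[A]$, where $A\ge2$. The environment draws independent variables $z_j\sim\mathrm{Bernoulli}(Z_j(x_t,a_t))$ for $j\in[J]$. It reveals $r_j=z_1\cdots z_j$ for all $j$, and the reward is $r_J$. Put $P_j=Z_1\cdots Z_j$ and $r_0=P_0=1$. The regret is
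$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big[\max_aP_J(x_t,a)-P_J(x_t,a_t)\Big].$$

**Assumptions.**

*Assumption 1 (Realizability).* Each $Z_j$ belongs to a known class $\mathcal F_j$ with $\log|\mathcal F_j|\le d_j$, where $d_j\ge1$.

*Assumption 2 (Rate profile).* Every $f\in\mathcal F_j$ takes values in $[\ell_j,u_j]$, where $0\le\ell_j<u_j\le1$.

Assumption 2 only introduces notation, since $[0,1]$ is allowed. We write
$$\lambda_j=1-\ell_j,\quad \sigma_j=\min\{u_j,\lambda_j\},\quad U_j=\prod_{i\le j}u_i,\quad S_j=\prod_{i>j}u_i,\quad U=U_J,$$
and $\sigma_0=\min\{U,\,1-\prod_j\ell_j\}$. Thus $\lambda_j$ bounds the drop-off at layer $j$, $S_j$ bounds the chance of surviving the later layers, and $U$ bounds the purchase rate.

**Minimax regret.** For given classes, take the best algorithm's worst regret over true functions and context sequences. Let $\mathcal R_T$ be the supremum of this value over all context spaces and classes that satisfy Assumptions 1 and 2. All our lower bounds use i.i.d. contexts from a known distribution.

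**Effective dimension.** Give layer $j$ the cost $w_j=\lambda_jS_jd_j$. For $m\in[J]$, list the costs of the layers with $\lambda_j\le1/m$, delete the $m-1$ largest, and let $W_m$ be the sum of any that remain. Define
$$D=U\max_{m\in[J]}\sqrt m\,W_m. \tag{1}$$
The term $m=1$ is $U\sum_jw_j$. The other terms measure how well many small layers can jointly hide the advantage of an action.

**Gradual funnel.** Our running example has $[\ell_j,u_j]=[1-1/J,1]$ and $d_j=d$ for all $j$. Here $D\asymp\sqrt J\,d$.

## 3 Supervised learning

We first study prediction. Before round $t$ the learner holds a function $\hat P_t$. The pair $(x_t,a_t)$ is then chosen in any way that does not anticipate the labels. The cumulative prediction error is
$$\mathrm{PE}_T=\mathbb E\sum_{t=1}^T\big(P_J(x_t,a_t)-\hat P_t(x_t,a_t)\big)^2 .$$

### 3.1 What single layers suggest

The following calculation is only motivation. One layer of the gradual funnel has label variance about $1/J$, so $n$ samples determine it to accuracy $\sqrt{d/(Jn)}$. If the $J$ errors were independent and centered, the product would have squared error $d/n$. But estimators over nonconvex classes are biased, and aligned biases give $Jd/n$. Fitting the product class to $r_J$ also gives $Jd/n$. The true rate turns out to be the geometric mean of $d/n$ and $Jd/n$.

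### 3.2 Multi-task learning algorithm

The algorithm takes a partition $\Pi$ of $[J]$ into groups, which need not be intervals. For a group $G$ put
$$U_G=\max_{j\in G}U_{j-1},\qquad S_G=\max_{j\in G}S_j,\qquad v_G=\min\Big\{1,\sum_{j\in G}\sigma_j\Big\},$$
$$D_G=U_G\,S_G^2\sqrt{v_G}\,\sum_{j\in G}d_j\sqrt{\sigma_j}.$$

> **Algorithm 1: Coupled updates for funnel structure**
>
> Let $\pi_j$ be uniform on $\mathcal F_j$. In each round:
>
> 1. Set $\hat Z_j=\sum_f\pi_j(f)f$ and $\hat S_j=\prod_{i>j}\hat Z_i$. Predict $\hat P_t=\prod_j\hat Z_j$.
> 2. Observe $r_1,\dots,r_J$. From here on, evaluate all functions at $(x_t,a_t)$.
> 3. Compute $e_j=(r_j-r_{j-1}\hat Z_j)\hat S_j$ for all $j$. For each $G\in\Pi$ and $j\in G$, compute
> $$R_j=\sum_{k\in G,\,k\ge j}e_k,\qquad g_j=\frac16\left[\frac{r_j-r_{j-1}\hat Z_j}{\sigma_j}+\frac{\hat S_jR_j}{S_G^2\sqrt{\sigma_jv_G}}\right].$$
> 4. Update $\pi_j(f)\leftarrow\pi_j(f)\,\big(1+(f-\hat Z_j)g_j\big)$.

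The algorithm stores $\sum_j|\mathcal F_j|$ weights and never enumerates the joint class.

For the gradual funnel with a single group, $R_j=r_J-r_{j-1}\hat Z_j\hat S_j$. Then $g_j$ is proportional to the negative derivative in $\hat Z_j$ of the multi-task loss
$$r_{j-1}\Big[(r_j-\hat Z_j)^2+J^{-1/2}\,(r_J-\hat Z_j\hat S_j)^2\Big].$$
Each layer therefore fits its own label with weight $1$ and the purchase label with weight $J^{-1/2}$.

### 3.3 Bounds on prediction error

**Theorem 1 (Prediction error).** *Under Assumptions 1 and 2, for every partition $\Pi$ and every $T$, Algorithm 1 satisfies*
$$\mathrm{PE}_T\le12\Big(\sum_{G\in\Pi}\sqrt{D_G}\Big)^2 .$$
*For the gradual funnel with one group, $\mathrm{PE}_T\le12\sqrt J\,d$.*

In the proof, the drift of the first part of $g_j$ pays for the variance of both parts. The drifts of the second parts, summed over the layers, dominate the squared error of the product.

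On $n$ i.i.d. samples from a gradual funnel, a uniformly random iterate has expected squared error at most $12\sqrt J\,d/n$. Theorem 1 also applies to infinite classes, such as bounded neural networks, through covers. If $Z_j$ takes values in $[\ell_j,u_j]$ and is within uniform distance $\sigma_j/T$ of $\mathcal F_j$, the bound holds with $d_j+1$ in place of $d_j$.

Call an estimator $\hat P=\prod_j\hat Z_j$ *separately trained* if each $\hat Z_j$ is a $[0,1]$-valued function computed from the $n$ contexts and the $n$ uncensored labels $z_j$ of layer $j$ alone. It need not belong to $\mathcal F_j$, and it may be debiased in any way.

**Theorem 2 (Separate training).** *Let $J\ge2$, $d\ge\log(J+1)$ and $n\ge J^2d$. There are classes for the gradual funnel and a context distribution such that every separately trained estimator has, for some true functions,*
$$\mathbb E\big(\hat P(x)-P_J(x)\big)^2\ge\frac{c\,Jd}{n\log(J+1)} .$$

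### 3.4 General multi-stage processes

Users may also branch, or leave and return. Let $s_0=(x,a)$, and let $s_j$ be drawn from an unknown kernel $Z_j(\cdot\mid s_{j-1})$ in a class $\mathcal F_j$ with $\log|\mathcal F_j|\le d_j$. The states are observed and may record the whole path. The reward is a known function $r(s_J)\in[0,1]$, and $P_J(x,a)$ now denotes its mean.

Consider any state $s$, any kernels $f,f',f''$ in the convex hull of $\mathcal F_j$, and any value function $V=f_{j+1}\cdots f_Jr$ built from the convex hulls of the later classes. Let $Y=V(s')-f'V(s)$ with $s'\sim f(\cdot\mid s)$. Stage $j$ has *influence at most* $\sigma_j>0$ if, for all such choices,
$$\mathbb EY^2\le\sigma_j\qquad\text{and}\qquad|Y|\,|f''V(s)-f'V(s)|\le\sigma_j\ \text{ a.s.} \tag{2}$$
For example, (2) holds if every state has a default successor that all kernels in $\mathcal F_j$ choose with probability at least $1-\sigma_j/2$.

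**Theorem 3 (Multi-stage processes).** *Under (2), there is a predictor with $\mathrm{PE}_T\le8\sum_jd_j\sqrt{\sigma_j}$.*

## 4 Regret analysis for contextual bandits

We now turn predictions into decisions and show that the resulting regret is optimal.

**Extra notation.** Let $d_{\max}=\max_jd_j$ and $\omega=\min_j(u_j-\ell_j)$, and put
$$L=\log(2AJd_{\max}),\qquad T_0=\frac{32AJd_{\max}}{U\omega^2}.$$
Note that $L$ depends on neither $T$ nor the conversion rates.

### 4.1 Exploration algorithm

We use inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

> **Algorithm 2: Contextual bandit from a funnel predictor**
>
> Take a predictor that guarantees $\mathrm{PE}_T\le E$, and set $\gamma=\sqrt{AT/E}$. In each round:
>
> 1. Compute $\Gamma(a)=\max_b\hat P_t(x_t,b)-\hat P_t(x_t,a)$.
> 2. Draw $a_t$ from $q(a)=1/(\nu+\gamma\Gamma(a))$, where $\nu\in[1,A]$ makes $q$ sum to one.
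> 3. Pass the feedback to the predictor.

**Lemma 1 (after Foster and Rakhlin, 2020).** *Algorithm 2 has $\mathrm{Reg}_T\le2\sqrt{ATE}$.*

### 4.2 Minimax regret

**Theorem 4 (Minimax regret).** *Fix any rate profile and any $d_1,\dots,d_J\ge\log(2AJ)$. For $T\ge T_0$,*
$$cL^{-2}\sqrt{ATD}\ \le\ \mathcal R_T\ \le\ CL^{2}\sqrt{ATD}.$$
*For the gradual funnel and $T\ge32AJ^{3/2}d$,*
$$c\,J^{1/4}\sqrt{\frac{AdT}{\log(2AJ)}}\ \le\ \mathcal R_T\ \le\ 7J^{1/4}\sqrt{AdT}.$$
*Algorithms 1 and 2 attain the upper bounds, for every $T$ and all $d_j\ge1$.*

The lower bound explains the exponent. In each context, the advantage of the best action is spread over about $\sqrt J$ randomly chosen layers. It is then as hard to detect from all the signals as from purchases alone. Each layer takes part in only a $J^{-1/2}$ fraction of the contexts. So classes of log-size $d$ can support about $\sqrt J\,d$ such contexts, up to a logarithm.

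Theorem 3 and Lemma 1 give regret $O(J^{1/4}\sqrt{AdT})$ for all processes with $d_j=d$ and influences $O(1/J)$. The gradual funnel is such a process, so the exponent is optimal there too.

**Theorem 5 (Final reward only).** *Let $\mathcal R_T^{\rm final}$ be the minimax regret when only $r_J$ is observed, and let $D^{\rm final}=\sigma_0\sum_jd_j$. If all $d_j\ge\log A$, then for sufficiently large $T$,*
$$c\sqrt{ATD^{\rm final}/\log A}\ \le\ \mathcal R_T^{\rm final}\ \le\ 7\sqrt{ATD^{\rm final}}.$$

Finally we allow the layers to be related. Suppose that $Z_j\in\mathcal F_j(\phi)$ for all $j$, for one unknown $\phi\in\Phi$ with $\log|\Phi|\le d_0$. Each class $\mathcal F_j(\phi)$ has log-size at most $d_j$ and values in $[\ell_j,u_j]$. This models a shared representation, and it is a general form of the clustered dependency of Xu et al. (2020).

**Theorem 6 (Shared parameter).** *If $d_0,\dots,d_J\ge\log(2AJ)$ and $T$ is sufficiently large, the minimax regret of this model obeys the first display of Theorem 4 with $D+\sigma_0d_0$ in place of $D$.*

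## 5 Examples

Up to logarithms, intermediate signals divide the regret by $\sqrt{D^{\rm final}/D}$. The table gives both quantities up to constants.

| Profile | $D$ | $D^{\rm final}$ |
|---|---|---|
| Steep: all $u_j\le1/2$ | $U\sum_jS_jd_j$ | $U\sum_jd_j$ |
| Gradual | $\sqrt J\,d$ | $Jd$ |
| $[1-\lambda,1]$ with $\lambda\ge1/J$ and $d_j=d$ | $\sqrt\lambda\,Jd$ | $Jd$ |
| Unrestricted: $[0,1]$ | $\sum_jd_j$ | $\sum_jd_j$ |

**Email campaigns.** Take the rates $10\%$, $4\%$ and $2.5\%$ reported by Xu et al. (2020) as the bounds $u_j$. Then $D\approx10^{-4}(0.001\,d_1+0.025\,d_2+d_3)$, whereas $D^{\rm final}=10^{-4}(d_1+d_2+d_3)$. With intermediate signals, the model for opens can be a thousand times more complex than the model for purchases before it changes the order of the regret.

## 6 Discussion

Intermediate signals help in two ways. They discount the complexity of each layer by the chance of surviving the later ones. They also reduce the price of many small layers from $\sqrt J$ to $J^{1/4}$. The second gain comes from joint training and needs no similarity between layers.

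The results have limits. The lower bounds concern long horizons and worst-case classes, so particular classes may be easier, and logarithmic gaps remain. The algorithm uses the rate profile and enumerates each layer's class. We do not know whether per-layer regression oracles would suffice. Theorem 2 covers rules in which no layer sees another layer's labels, including through censoring. We report no experiments.

## Appendix A: Missing proofs

### A.1 Proof of Theorem 1

For $p,q\in[\ell_j,u_j]$ and $z\sim\mathrm{Bernoulli}(p)$,
$$|p-q|\le\sigma_j,\qquad p(1-q)\le\sigma_j,\qquad\mathbb E(z-q)^2\le\sigma_j. \tag{3}$$
The first two are immediate. For the third, $p(1-q)^2+(1-p)q^2$ is convex in each variable and is at most $u_j$ at the corners of $[0,u_j]^2$. Replacing $(p,q)$ by $(1-p,1-q)$ gives the bound $\lambda_j$.

Fix a round. Let $\mathbb E_t$ condition on the past and on $(x_t,a_t)$. Put $\delta_j=Z_j-\hat Z_j$ and, for $j\in G$,
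$$B_j=\mathbb E_tR_j=\sum_{k\in G,\,k\ge j}P_{k-1}\delta_k\hat S_k,\qquad B_G=B_{\min G}.$$
Since $e_k=r_k\hat S_k-r_{k-1}\hat S_{k-1}$, we have $\sum_{k=1}^Je_k=r_J-\hat P_t$. Hence
$$P_J-\hat P_t=\sum_{G\in\Pi}B_G. \tag{4}$$

**Lemma 2.** *For $j\in G$, we have $|R_j|\le r_{j-1}S_G$ and $\mathbb E_tR_j^2\le2P_{j-1}S_G^2v_G$.*

*Proof.* Write $e_k=r_{k-1}(\hat S_k-\hat S_{k-1})-(r_{k-1}-r_k)\hat S_k$, and sum over $k\in G$ with $k\ge j$. The first terms have a sum in $[0,r_{j-1}S_G]$, because $\hat S_k$ is nondecreasing in $k$. So do the second terms, because at most one is nonzero. This proves the first claim, and the second when $v_G=1$.

Otherwise $v_G=\sum_{k\in G}\sigma_k<1$. By (3), $\mathbb E_te_k^2\le P_{j-1}S_G^2\sigma_k$. For $k<k'$, the event $e_{k'}\ne0$ forces $r_k=1$, so
$$\mathbb E_te_ke_{k'}=(1-\hat Z_k)\hat S_k\,P_{k'-1}\delta_{k'}\hat S_{k'}\le P_{j-1}S_G^2\sigma_k\sigma_{k'}.$$
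Here we used $P_{k'-1}\le P_{j-1}Z_k$ and (3). Summing gives $\mathbb E_tR_j^2\le P_{j-1}S_G^2(v_G+v_G^2)$. ∎

The next lemma handles censoring without estimating the probabilities $P_{j-1}$.

**Lemma 3.** $B_G^2\le2U_G\sum_{j\in G}\delta_j\hat S_jB_j$.

*Proof.* Discard the layers with $P_{j-1}=0$. They form a final segment of $G$ and have $B_j=0$. If nothing remains, both sides vanish.

For a remaining $j$, let $j^+$ be the next remaining layer. For the last one, read $B_{j^+}$ and every term containing it as zero. Since $B_{j^+}=B_j-P_{j-1}\delta_j\hat S_j$,
$$2\delta_j\hat S_jB_j\ \ge\ \frac{B_j^2-B_{j^+}^2}{P_{j-1}}\ \ge\ \frac{B_j^2}{P_{j-1}}-\frac{B_{j^+}^2}{P_{j^+-1}}.$$
The second step uses $P_{j^+-1}\le P_{j-1}$. The right side telescopes to $B_G^2/P_{\min G-1}\ge B_G^2/U_G$. ∎

We now prove the theorem. By (3), Lemma 2 and $\sigma_j\le v_G$, we have $|g_j|\le1/(3\sigma_j)$ and $|(f-\hat Z_j)g_j|\le1/3$. So the weights stay positive. They still sum to one, because $\sum_f\pi_j(f)(f-\hat Z_j)=0$. The weight of $Z_j$ starts at $e^{-d_j}$ or more and never exceeds one. Therefore
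$$\sum_t\log(1+\delta_jg_j)\le d_j. \tag{5}$$

By (3), Lemma 2 and Minkowski's inequality,
$$\mathbb E_tg_j^2\le\frac{(1+\sqrt2)^2}{36}\,\frac{P_{j-1}}{\sigma_j}\le\frac{P_{j-1}}{6\sigma_j}.$$
On the other hand,
$$\mathbb E_t\,\delta_jg_j=\frac{P_{j-1}\delta_j^2}{6\sigma_j}+\frac{\delta_j\hat S_jB_j}{6S_G^2\sqrt{\sigma_jv_G}}.$$
Apply $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$, in (5). The first term of the drift covers $\mathbb E_t\delta_j^2g_j^2$, which leaves
$$\mathbb E\sum_t\delta_j\hat S_jB_j\le6S_G^2\sqrt{\sigma_jv_G}\,d_j.$$
Sum over $j\in G$ and use Lemma 3 to get $\mathbb E\sum_tB_G^2\le12D_G$. Now (4) and Minkowski's inequality give the theorem.

For the statement about covers, track the weight of the element nearest to $Z_j$. The function $\log(1+y)$ is $\frac32$-Lipschitz on $[-\frac13,\frac13]$, so each term of (5) changes by at most $1/(2T)$. ∎

### A.2 Proof of Theorem 2

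Take $s=\lfloor d/\log(J+1)\rfloor$ blocks of $J$ contexts each, with the uniform distribution. The functions will not depend on the action. Put
$$h=\frac n{sJ}\ge J,\qquad p=1-\frac1{2J},\qquad\varepsilon=\frac1{4\sqrt{Jh}}\le\frac1{4J}.$$
Let each $\mathcal F_j$ consist of the functions equal to $p$, except on at most one context per block, where they equal $p+\varepsilon$. Then $|\mathcal F_j|=(J+1)^s\le e^d$.

Use a prior that is independent across blocks. With probability $1/2$ nothing in the block is raised. Otherwise one uniformly chosen context is raised in all layers.

Fix a context $x$. Condition on the sampled contexts, on the other blocks' parameters and on any internal randomness. The values $\hat Z_j(x)$ are then independent under each setting of the block of $x$. With probability at least $1/2$, the context $x$ was sampled at most $2h$ times. Assume this.

Let $\rho_0$ be the squared risk at $x$ when nothing in its block is raised, and $\rho_1$ the risk when $x$ is raised. We claim that
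$$\rho_0+\rho_1/J\ge J\varepsilon^2/144. \tag{6}$$

Suppose that $\rho_0<J\varepsilon^2/144$, so that $\sqrt{J\rho_0}<J\varepsilon/12\le1/48$. Let $\mu_j$ and $v_j$ be the mean and variance of $\hat Z_j(x)$ when nothing is raised, and let $\mu=\prod_j\mu_j$. Then $|\mu-p^J|\le\sqrt{\rho_0}$ and $p^J\ge1/2$, so $\mu\ge1/4$. Also,
$$\rho_0\ge\prod_j(\mu_j^2+v_j)-\mu^2\ge\mu^2\sum_j\frac{v_j}{\mu_j^2}.$$
By Cauchy–Schwarz, $\sum_j\sqrt{v_j}/\mu_j\le\sqrt{J\rho_0}/\mu\le1$.

Raising $x$ changes the law of one layer's data by a $\chi^2$-divergence of at most $(1+4J\varepsilon^2)^{2h}-1\le e^{1/2}-1<1$. So it raises the mean of $\hat Z_j(x)$ by at most $\sqrt{v_j}$. The new mean of $\hat P(x)$ is then at most
$$\mu\exp\big(\sqrt{J\rho_0}/\mu\big)\le\mu+2\sqrt{J\rho_0}\le p^J+J\varepsilon/4.$$
The target is $(p+\varepsilon)^J\ge p^J+J\varepsilon/2$. Hence $\rho_1\ge J^2\varepsilon^2/16$, which proves (6).

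The two settings have prior probabilities $1/2$ and $1/(2J)$. So the Bayes risk at every $x$ is at least $J\varepsilon^2/576=sJ/(9216\,n)$. ∎

### A.3 Proof of Theorem 3

Keep weights $\pi_j$ and mixtures $\hat Z_j$ as before. Put $\hat V_J=r$ and $\hat V_{j-1}=\hat Z_j\hat V_j$, and predict $\hat V_0$. With $Y_j=\hat V_j(s_j)-\hat V_{j-1}(s_{j-1})$, use the update
$$g_j=\frac14\left[\frac{Y_j}{\sigma_j}+\frac{r(s_J)-\hat V_{j-1}(s_{j-1})}{\sqrt{\sigma_j}}\right],\qquad\pi_j(f)\leftarrow\pi_j(f)\Big(1+(f\hat V_j-\hat V_{j-1})(s_{j-1})\,g_j\Big).$$
The first part of (2) gives $|f\hat V_j-\hat V_{j-1}|\le\sqrt{\sigma_j}$. Together with the second part, this puts every multiplier in $[1/2,3/2]$. So (5) holds with $\delta_j=\mathbb E_t[Y_j\mid s_{j-1}]$.

Let $B_j=\mathbb E_t[r(s_J)\mid s_j]-\hat V_j(s_j)$. Given $s_{j-1}$, the second moment of $g_j$ is at most $1/(4\sigma_j)$, and the mean of $\delta_jg_j$ is $\delta_j^2/(4\sigma_j)+\delta_jB_{j-1}/(4\sqrt{\sigma_j})$. As in A.1,
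$$\mathbb E\sum_t\delta_jB_{j-1}\le4d_j\sqrt{\sigma_j}.$$

Since $\mathbb E_t[B_j\mid s_{j-1}]=B_{j-1}-\delta_j$, Jensen's inequality gives
$$B_{j-1}^2-\mathbb E_t[B_j^2\mid s_{j-1}]\le2\delta_jB_{j-1}.$$
Take expectations and sum over $j$ and $t$, using $B_J=0$ and $B_0=P_J-\hat V_0$. ∎

### A.4 Proof of Lemma 1

Let $\eta(a)=P_J(x_t,a)-\hat P_t(x_t,a)$, and let $a^*$ be optimal. The regret of the round is
$$\sum_aq(a)\Gamma(a)-\Gamma(a^*)+\eta(a^*)-\sum_aq(a)\eta(a).$$
The first sum equals $(A-\nu)/\gamma$. By the AM–GM inequality,
$$\eta(a^*)\le\frac\gamma2q(a^*)\eta(a^*)^2+\frac{\nu}{2\gamma}+\frac{\Gamma(a^*)}2,\qquad-\eta(a)\le\frac\gamma2\eta(a)^2+\frac1{2\gamma}.$$
As $\nu\ge1$, the total is at most $A/\gamma+\gamma\sum_aq(a)\eta(a)^2$. Summing over rounds gives $\mathrm{Reg}_T\le AT/\gamma+\gamma E$. ∎

### A.5 A lower bound from one set of layers

As in Agarwal et al. (2012), we hide one good action in each of $M$ equally likely contexts. Put $h=T/M$ and $n=\lfloor8h/A\rfloor$. For feedback laws $Q',Q''\ll Q$, write $\langle Q',Q''\rangle=\sum_yQ'(y)Q''(y)/Q(y)$.

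**Lemma 4.** *Let $h\ge32$. Fix a context $x$ and the feedback laws at all other contexts. At $x$, a uniformly random action $a_x$ has an independently drawn random feedback law $Q'$, and the other actions have law $Q$. Suppose that $\mathbb E\langle Q',Q''\rangle^n\le17/16$, where $Q''$ is an independent copy of $Q'$. Then, for any algorithm, the expected number of rounds with $x_t=x$ and $a_t\ne a_x$ is at least $h/32$.*

*Proof.* Let $N_a$ count the plays of $a$ at $x$, and let $N=\sum_aN_a$. Define
$$E_a=\{N_a\le n,\ N_a\le N/2,\ N\ge h/2\}.$$
First let all actions at $x$ have law $Q$, and average over $a$. The first condition fails with probability at most $1/8$, by Markov's inequality. The second fails with probability at most $1/2$, since at most one action violates it. The third fails with probability at most $4/h\le1/8$, by Chebyshev's inequality. So the average probability of $E_a$ is at least $1/4$.

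Draw the feedback of each context–action pair in advance. The event $E_a$ depends on the feedback of $(x,a)$ only through its first $n$ draws. When $a_x=a$, the law of these draws has $\chi^2$-divergence $\mathbb E\langle Q',Q''\rangle^n-1\le1/16$ from $Q^{\otimes n}$. The total variation distance is thus at most $1/8$. Hence $E_{a_x}$ has probability at least $1/8$, and on this event $N-N_{a_x}\ge h/4$. ∎

For a nonempty $G\subseteq[J]$, put
$$\lambda_G=\max_{j\in G}\lambda_j,\qquad\tau_G=\min_{j\in G}\lambda_jS_j,\qquad d_G=\min_{j\in G}d_j,$$
$$y_G=\min\{|G|,1/\lambda_G\},\qquad D_G^-=U\tau_Gd_G|G|\sqrt{y_G}.$$

**Lemma 5.** *If $d_G\ge\log(2AJ)$ and $T\ge T_0$, then $\mathcal R_T\ge c\sqrt{ATD_G^-/\log(2AJ)}$.*

*Proof.* **Construction.** Let
$$k=\lfloor\sqrt{y_G}\rfloor,\qquad b=\lfloor|G|/k^2\rfloor,\qquad s=\lfloor d_G/\log(2AJ)\rfloor.$$
Choose $b$ disjoint *teams* of $k^2$ layers in $G$. Each team owns $s$ blocks of $k$ contexts, so $M=bsk$. Set
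$$\varepsilon=\frac1{40}\sqrt{\frac{A\tau_G}{hU}}.$$
Since $M\le Jd_{\max}$, the condition $T\ge T_0$ ensures that
$$h\ge32\qquad\text{and}\qquad\varepsilon\le\omega/2. \tag{7}$$

All the following draws are independent. Each context $x$ gets a uniform action $a_x$. In each block, every layer of the owning team draws a uniform label from $[2k]$. If $x$ is the $i$-th context of the block, let $K_x$ be the set of layers with label $i$.

At a context owned by team $H$, define baseline rates $p_j=(\ell_j+u_j)/2$ for $j\in H$, and $p_j=u_j$ for $j\notin H$. Put
$$Z_j(x,a)=p_j\big(1+\varepsilon\,\mathbf 1\{j\in K_x,\ a=a_x\}\big).$$
By (7), these values lie in $[\ell_j,u_j]$. A layer is raised on at most one context–action pair in each of $s$ blocks. So the class $\mathcal F_j$ of all possible $Z_j$ has at most $(kA+1)^s\le e^{d_j}$ elements.

**Gap.** We have $p_j/u_j\ge1-\lambda_j/2$ and $k^2\lambda_G\le1$, so
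$$\prod_{j=1}^J\frac{p_j}{u_j}\ge\frac12. \tag{8}$$
Each play of an action other than $a_x$ at $x$ therefore costs at least $U\varepsilon|K_x|/2$.

**Information.** Let $Q$ be the baseline law of $(r_1,\dots,r_J)$ at $x$. Let $Q_K$ and $Q_{K'}$ be the laws with the layers in $K$ and in $K'$ raised, and call their rates $p_j'$ and $p_j''$. Let $I_j$ be the inner product $\langle Q_K,Q_{K'}\rangle$ computed for the funnel made of layers $j,\dots,J$, with $I_{J+1}=1$. Splitting on whether layer $j$ is passed gives
$$I_j-1=\chi_j+\frac{p_j'p_j''}{p_j}\,(I_{j+1}-1).$$
Here $\chi_j=0$ for $j\notin K\cap K'$, and $\chi_j=\varepsilon^2p_j/(1-p_j)\le2\varepsilon^2u_j/\lambda_j$ for $j\in K\cap K'$. By (8), $\prod_{i<j}p_i'p_i''/p_i\le2U_{j-1}$. Unrolling the recursion and using $U_j=U/S_j$,
$$0\le\langle Q_K,Q_{K'}\rangle-1\le\sum_{j\in K\cap K'}\frac{4\varepsilon^2U_j}{\lambda_j}\le\frac{4\varepsilon^2U}{\tau_G}\,|K\cap K'|.$$
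By the choice of $\varepsilon$ and $n$, it follows that $\langle Q_K,Q_{K'}\rangle^n\le\exp(|K\cap K'|/50)$.

Fix $x$ and a layer $j$ of its team. Condition on $j\in K_x$ and on $(K_{x'},a_{x'})$ for all $x'\ne x$. This fixes the feedback laws at the other contexts and leaves $a_x$ uniform. Each other layer of the team is either used by another context of the block, or lies in $K_x$ independently with probability $1/(k+1)$. For two independent copies $K,K'$ of this conditional law,
$$\mathbb E\,e^{|K\cap K'|/50}\le e^{1/50}\Big(1+\frac{e^{1/50}-1}{(k+1)^2}\Big)^{k^2}\le\frac{17}{16}.$$
So Lemma 4 applies conditionally.

**Regret.** Let $X_x$ count the plays at $x$ of actions other than $a_x$. Then
$$\mathbb E\big[|K_x|X_x\big]=\sum_{j\in H}\Pr(j\in K_x)\,\mathbb E[X_x\mid j\in K_x]\ge\frac k2\cdot\frac h{32}.$$
Summing over contexts, the Bayes regret is at least
$$\frac{U\varepsilon kT}{128}=\frac{\sqrt{ATU\tau_G\,k^2M}}{5120}.$$
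Finally, $k^2M=(bk^2)\,s\,k\ge|G|\,d_G\sqrt{y_G}/(8\log(2AJ))$. ∎

### A.6 Proof of Theorem 4

**Gradual funnel.** For $G=[J]$ we have $D_G=D_G^-=\sqrt J\,d$. Theorem 1 and Lemma 1 give the upper bound, since $2\sqrt{12}<7$. The proof of Lemma 5 uses $T\ge T_0$ only through (7). Here $M\le2\sqrt J\,d$, $U=1$ and $\tau_G=\omega=1/J$, so $T\ge32AJ^{3/2}d$ implies (7). This gives the lower bound.

**General lower bound.** Let $m$ attain the maximum in (1). Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the costs of the layers with $\lambda_j\le1/m$. Since $W_m=\sum_{i\ge m}w_{(i)}$, some $i\ge m$ satisfies $i\,w_{(i)}\ge W_m/(1+\log J)$.

Split the top $i$ layers by the dyadic interval that contains $d_j$. There are $N\le CL$ parts. Let $G$ be the largest. Then $|G|\ge i/N$, $y_G\ge m/N$ and $\tau_Gd_G\ge w_{(i)}/2$. Hence $D_G^-\ge cD/L^{5/2}$, and Lemma 5 gives the bound.

**General upper bound.** By Theorem 1 and Lemma 1, it suffices to find a partition with $\sum_G\sqrt{D_G}\le CL^2\sqrt D$.

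Since $u_j+\lambda_j>1$, we have $\sigma_j\le2u_j\lambda_j$. So every singleton satisfies
$$D_{\{j\}}=U_{j-1}S_j^2\sigma_jd_j\le2Uw_j=2D^-_{\{j\}}.$$
Let $w^*=\max_jw_j$, and note that $Uw^*\le D$. Make each layer with $w_j<w^*/J^2$ a singleton. These layers add at most $\sqrt{2D}$ to the sum.

Call the other layers *major*. Make each major layer with $u_j<1/2$ a singleton. Group the remaining major layers by the three dyadic intervals that contain $d_j$, $S_j$ and $\lambda_j$.

*Step 1: there are at most $CL^3$ major groups.* The values $d_j$ occupy $O(L)$ dyadic intervals. If a major layer has $S_j\le1/2$, then
$$\sum_{i>j}w_i\ge\sum_{i>j}(1-u_i)S_i=1-S_j\ge\tfrac12.$$
So $w^*\ge1/(2J)$ and $S_j\ge w_j/d_{\max}\ge1/(2J^3d_{\max})$. Thus the values $S_j$ of major layers occupy $O(L)$ intervals. Given the intervals of $d_j$ and $S_j$, the value $\lambda_j=w_j/(S_jd_j)$ lies in one of $O(L)$ intervals. Finally, two layers $j<j'$ with $u_{j'}<1/2$ have $S_j<S_{j'}/2$. So only $O(L)$ major layers have $u_j<1/2$.

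*Step 2: each major group has $D_G\le32D_G^-$.* Singletons were treated above. In any other group, $u_j\ge1/2$, so $U_{j-1}\le2U/S_j\le4U/S_G$. Also $d_j\le2d_G$, $\sigma_j\le\lambda_G$, $v_G\le\lambda_Gy_G$ and $\lambda_GS_G\le4\tau_G$. Hence
$$D_G\le8US_G\lambda_Gd_G|G|\sqrt{y_G}\le32D_G^-.$$

*Step 3: $\sum_GD_G^-\le CLD$.* Let $m_G$ be the largest power of two not exceeding $\lceil y_G/2\rceil$. Then $y_G/4\le m_G\le1/\lambda_G$ and $m_G-1<|G|/2$. Fix $m$. All layers of the groups with $m_G=m$ appear in the list that defines $W_m$. Each such group keeps at least half of its layers after the deletion, and each of these has $w_j\ge\tau_Gd_G$. Therefore
$$\sum_{G:\,m_G=m}D_G^-\le4U\sqrt m\,W_m\le4D.$$
There are $O(L)$ values of $m$.

By Cauchy–Schwarz, the three steps give $\sum_G\sqrt{D_G}\le C\sqrt{L^3\cdot LD}$. ∎

### A.7 Proofs of Theorems 5 and 6

**Upper bound in Theorem 5.** Regard $r_J$ as a one-layer funnel. Its class $\{f_1\cdots f_J\}$ has log-size at most $\sum_jd_j$ and values in $[\prod_j\ell_j,U]$. Apply Theorem 1 and Lemma 1.

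**Upper bound in Theorem 6.** Run a copy of Algorithm 1 for each $\phi$, on the same data and with the partition of A.6. Each copy is well defined, because positivity of the weights did not use realizability. Call the predictions $\hat P^\phi$. Starting from uniform weights, predict $\hat P=\sum_\phi\pi(\phi)\hat P^\phi$ and update
$$\pi(\phi)\leftarrow\pi(\phi)\big(1+(\hat P^\phi-\hat P)g\big),\qquad g=\frac{r_J-\hat P}{2\sigma_0}.$$
Inequality (3) holds on $[\prod_j\ell_j,U]$ with $\sigma_0$, so the multipliers lie in $[1/2,3/2]$. For the true $\phi$, put $y=\hat P^\phi-\hat P$. Then
$$\mathbb E_t\log(1+yg)\ge\frac{2y(P_J-\hat P)-y^2}{4\sigma_0}=\frac{(P_J-\hat P)^2-(P_J-\hat P^\phi)^2}{4\sigma_0}.$$
As in (5), $\sum_t\log(1+yg)\le d_0$. Hence $\mathrm{PE}_T\le4\sigma_0d_0+CL^4D$, and Lemma 1 applies.

**Lower bounds.** By continuity, there are rates $p_j\in(\ell_j,u_j)$ whose product is $P=(U+\prod_j\ell_j)/2$. Then
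$$\beta:=P(1-P)\ge\frac{U\,(1-\prod_j\ell_j)}4\ge\frac{\sigma_0}8.$$
Use these rates as the baseline on $M$ contexts, and let $Q$ be the resulting feedback law. Put $\Delta^2=A\beta/(160h)$, which tends to zero as $T$ grows.

Suppose that each context has an independent uniform hidden action, with mean reward $P+\Delta$ and a feedback law $Q'$ such that $\langle Q',Q'\rangle=1+\Delta^2/\beta$. Then $\langle Q',Q'\rangle^n\le e^{1/20}\le17/16$. By Lemma 4, the regret is at least
$$\Delta T/32\ge c\sqrt{AT\sigma_0M}.$$
It remains to realize such laws.

For Theorem 5, give layer $j$ its own $\lfloor d_j/\log A\rfloor$ contexts. There, multiply its rate at the hidden action by $1+\Delta/P$. The class of layer $j$ has at most $e^{d_j}$ elements, and its values lie in $[\ell_j,u_j]$ for large $T$. The feedback laws are $\mathrm{Bernoulli}(P)$ and $\mathrm{Bernoulli}(P+\Delta)$, as required.

For Theorem 6, let $\phi$ list the hidden actions of $M=\lfloor d_0/\log A\rfloor$ contexts, and set
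$$Q'(r_1,\dots,r_J)=Q(r_1,\dots,r_J)\Big(1+\frac{\Delta(r_J-P)}\beta\Big).$$
This law has the required mean reward and inner product. It is the law of a funnel with rates $Q'(r_j=1\mid r_{j-1}=1)$. These rates tend to $p_j$ as $\Delta\to0$, so they lie in $[\ell_j,u_j]$ for large $T$. Each $\mathcal F_j(\phi)$ is then a singleton, and we obtain the lower bound $c\sqrt{AT\sigma_0d_0/\log A}$. The lower bound of Theorem 4 also applies, by taking $|\Phi|=1$. The larger of the two proves the claim. ∎
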